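# The Exact Law of the 1-Norm Solution Under Gaussian Mixing and the Recoverability Formula for Laplacian Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—In underdetermined blind source separation, $m$ sources are estimated from $n<m$ mixtures by 1-norm minimization. Laplacian sources are almost never recovered exactly. Nevertheless, Li, Amari, Cichocki, and Guan found that their error distribution is reproduced by the exact-recovery probability of sparse sources, once one constant is fitted by simulation. We determine when this formula is asymptotically correct, for mixing matrices with independent standard Gaussian entries. First, we find the exact law of the 1-norm solution for every $n<m$ and every source vector without zero entries: it is that of a soft-thresholded noisy copy of the source, conditioned to have $n$ nonzero entries. We then prove limit laws for the Laplacian error when $n/m$ tends to a positive limit. The formula is asymptotically exact if $n/m\to1$, with a constant asymptotic to $\sqrt{2m/\pi}$. Among limiting ratios in $(0,1)$, it is exact only on a finite nonempty set. Its smallest limiting discrepancy tends to $1/2$ as the limiting ratio tends to zero.**

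***Index Terms*—Blind source separation (BSS), central limit theorem, Laplacian sources, linear programming, recoverability, soft thresholding.**

## I. Introduction

The two-stage approach to underdetermined BSS first estimates a mixing matrix $A\in R^{n\times m}$, where $1\le n<m$. It then estimates each source vector $s^*$ by the solution $s_1$ of

$$(P_1)\qquad \min\|s\|_1,\quad\text{s. t. } As=As^*;$$

see [1], [2]. For a random $A$, let $P(n,m,l)$ be the probability that $s_1=s^*$ when $s^*$ has $l$ nonzero entries with uniformly random positions and signs. If instead the entries vanish independently with probability $\alpha$, the recoverability probability is

$$pro(\alpha)=\sum_{l=0}^m\binom ml(1-\alpha)^l\alpha^{m-l}P(n,m,l).\tag{1}$$

Li, Amari, Cichocki, and Guan also considered independent sources with density $\frac\lambda2e^{-\lambda|x|}$. Treating entries of magnitude below $\epsilon_0$ as zeros, they proposed [1, eq. (25)]

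$$P(\|s_1-s^*\|_2\le\beta_0)\approx pro(1-e^{-\lambda\epsilon_0}).\tag{2}$$

For $n=7$ and $m=9$, the fitted values $\beta_0=0.055$ and $\epsilon_0=0.023$ gave close agreement over a wide range of $\lambda$. The perturbation argument offered for (2) does not explain this fit. It takes $\beta_0>\sqrt m\,\epsilon_0$, and the fitted values violate that inequality.

We ask whether the two sides of (2) are the same curve, and if so, with which ratio $c=\beta_0/\epsilon_0$. Let $\mathcal E=\|s_1-s^*\|_2$ be the error for $\lambda=1$. By scaling, the largest discrepancy in (2) over all $\lambda$ is

$$\Delta_{n,m}(c)=\sup_{\epsilon>0}\left|P(\mathcal E\le c\epsilon)-pro(1-e^{-\epsilon})\right|.\tag{3}$$

*Assumption 1:* Throughout, $A$ has independent $N(0,1)$ entries and is independent of the sources. We write $r=m-n$ and $\kappa=r/m$.

*Remark 1:* Gaussian entries are included in [1, Remark 5], but the simulations there use uniform entries. Our proofs need rotation invariance and do not cover the uniform case.

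The two sides of (2) have been studied separately. For exact recovery, the location of the phase transition is known [3], [4], as are its Gaussian profile at a fixed support size [5] and finite-dimensional formulas [6].

For sources without zeros, $(P_1)$ is a least absolute deviations regression with $r$ parameters. Its error is asymptotically normal for fixed $r$ [7], [8]. When $r$ is proportional to $m$, the first-order limit of the error is given by two scalar equations [9]–[11]. Gordon's comparison inequality relates such programs to an auxiliary problem containing one Gaussian vector [11], [12], and it yields finite-sample approximations by soft thresholding [13]. Laplacian sources are examined in [14].

First-order results cannot decide (2). The constant $c$ can always align the locations of the two transitions, so the issue is their widths and shapes.

We show that the auxiliary problem, conditioned on its support size, has *exactly* the law of $s_1$ (Theorem 1). We also obtain an exact density formula for Laplacian sources (Theorem 2). From it we derive a central limit theorem for $\mathcal E$ whenever $r\to\infty$ and $\kappa$ tends to a limit below one (Theorem 3). To our knowledge, the exact law and this central limit theorem are new. Theorem 4 answers the question about (2).

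Section II collects known facts. Section III gives the exact results, and Section IV the asymptotic ones. Sections V and VI contain examples and concluding remarks. The proofs are in the appendices.

## II. Preliminaries

Almost surely, any $n$ columns of $A$ are independent, and no affine hyperplane missing the origin contains $n+1$ signed columns with distinct indices. By linear programming duality, $s_1$ is then unique and $\|s_1\|_0\le n$. If $s^*$ has no zero entry, then $As^*$ almost surely lies outside the span of any $n-1$ columns. In that case

$$\|s_1\|_0=n.\tag{4}$$

A closed convex cone $C\subseteq R^m$ has intrinsic volumes $v_0(C),\dots,v_m(C)$, which form a probability vector. A $k$-dimensional subspace has $v_k=1$, and the polar cone satisfies $v_k(C^\circ)=v_{m-k}(C)$. We use three standard facts [4], [15, Sec. 6.5], [16].

1. *Kinematic formula.* If $C,C'$ are closed convex cones, $C$ is not a subspace, and $Q$ is a uniformly random orthogonal matrix, then
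$$P(C\cap QC'\ne\{0\})=2\sum_{i+k-m\in\{1,3,5,\dots\}}v_i(C)v_k(C').\tag{5}$$

2. *Steiner formula.* The squared length of the projection of a standard Gaussian vector onto $C$ has the law of $\chi^2_V$, where $P(V=k)=v_k(C)$.

3. *Circular cones.* For a circular cone of half-angle $\omega\in(0,\pi/2)$ and $1\le k\le m-1$,
$$v_k=\frac{\Gamma(m/2)\sin^{k-1}\omega\,\cos^{m-k-1}\omega}{2\,\Gamma(\frac{k+1}2)\Gamma(\frac{m-k+1}2)}.\tag{6}$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Clipping and soft thresholding are defined entrywise by

$$[y]_\theta=\max(-\theta,\min(y,\theta)),\qquad \eta_\theta(y)=y-[y]_\theta .$$

## III. The Exact Law of the 1-Norm Solution

Fix $w>0$ and let $g\sim N(0,I_m)$. Consider the following problem, which contains no matrix:

$$\min\|s\|_1,\quad\text{s. t. } s=s^*+\rho(g-\psi),\quad \rho\ge0,\quad \|\psi\|_2^2\le w.\tag{7}$$

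It is a form of the auxiliary problem of [11], [12].

*Theorem 1:* Let $s^*\in R^m$ have no zero entry, and let $w>0$. Almost surely, (7) has a unique optimal vector $\hat s$. For every $1\le n<m$, the following hold.

1. The support size satisfies
$$P(\|\hat s\|_0=n)=\frac{w^{(r-1)/2}e^{-w/2}}{2^{(r+1)/2}\,\Gamma(\frac{r+1}2)}.\tag{8}$$

2. Conditionally on $\|\hat s\|_0=n$, the vector $\hat s$ has the same law as the solution $s_1$ of $(P_1)$ with $n$ mixtures.

3. On this event, $\hat s=\eta_{\rho\theta}(s^*+\rho g)$, where $(\rho,\theta)$ is the unique positive solution of
$$\|\psi\|_2^2=\langle g,\psi\rangle=w,\qquad \psi=[s^*/\rho+g]_\theta .\tag{9}$$

See Appendix I for the proof.

*Remark 2:* The derivation of (2) thresholds the source itself. Theorem 1 shows that a thresholding description becomes exact after Gaussian noise is added. The conditional law does not depend on $w$. The proof extends the kinematic formula from intersection probabilities to laws of minimizers. Integral geometry was used earlier to describe solutions of random conic programs in [17].

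We now turn to Laplacian sources. Let $s$ have density $p(x)=\frac12e^{-|x|}$, and let $G\sim N(0,1)$ be independent of $s$. For $\rho,\theta>0$, define

$$u=s/\rho,\quad Y=u+G,\quad H=\{|Y|\le\theta\},\quad \zeta=[Y]_\theta\,(G-[Y]_\theta),$$

$$a=P(H),\qquad b=E\big([Y]_\theta^2\big).$$

Let $q$ be the conditional density of $\zeta$ given $H^c$, and $q^{*n}$ its $n$-fold convolution.

*Theorem 2:* Let $\chi_{n+1}$ be a chi variable with $n+1$ degrees of freedom, independent of the Laplacian error $\mathcal E$. The density of $\log(\mathcal E/\chi_{n+1})$ at $\log\rho$ is

$$2\int_0^\infty\binom mr a^r(1-a)^n\,E\left[\Big(n\theta^2\sum_{i=1}^ru_i^2+T^2\Big)q^{*n}(-T)\right]\frac{d\theta}\theta.\tag{10}$$

Here $(u_i,\zeta_i)$ are independent copies of $(u,\zeta)$ conditioned on $H$, and $T=\sum_{i=1}^r\zeta_i$.

The proof, in Appendix II, starts from the finite-sample density of Bassett and Koenker [7].

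## IV. The Recoverability Formula for Laplacian Sources

The location of the error curve is determined by the equations

$$a=b=\kappa,\tag{11}$$

which are those of [9]–[11] for the absolute loss. To describe its width, put

$$U=E[u^2;H],\qquad W=E[uY;H],\qquad D=\theta^2(1-a).$$

At the solution of (11), define

$$\sigma_1^2(\kappa)=\kappa\,\frac{\operatorname{Var}[(D-W)1_H+(D+W)\zeta]}{4(DU+W^2)^2}-\frac{\kappa}{2(1-\kappa)}.\tag{12}$$

For the recoverability curve, let

$$X(\vartheta)=\begin{cases}G^2-(|G|-\vartheta)_+^2&\text{with probability }\alpha,\\ 2\vartheta G-\vartheta^2&\text{with probability }1-\alpha,\end{cases}$$

where the choice is independent of $G$. Then

$$EX(\vartheta)=\alpha J(\vartheta)-\vartheta^2,\qquad J(\vartheta)=2\vartheta\sqrt{2/\pi}+E(\vartheta-|G|)_+^2 .$$

Let $K(\alpha)$ be the maximum of $EX(\vartheta)$ over $\vartheta\ge0$, attained at $\vartheta_\alpha$. The equation

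$$K(\alpha)=\kappa,\qquad \alpha=1-e^{-\epsilon},\tag{13}$$

describes the Donoho–Tanner curve [3], [4]. At its solution, define

$$\sigma_2^2(\kappa)=\kappa\,\frac{\operatorname{Var}X(\vartheta_\alpha)-2\kappa}{\big(J(\vartheta_\alpha)\,\epsilon e^{-\epsilon}\big)^2}.\tag{14}$$

*Lemma 1:* For $0<\kappa<1$, equations (11) and (13) have unique solutions $(\rho_\kappa,\theta_\kappa)$ and $\epsilon_\kappa$. The functions $\sigma_1^2,\sigma_2^2$ are real analytic on $(0,1)$. As $\kappa\to0$,

$$\begin{aligned}\rho_\kappa&=\sqrt\kappa\,\big(1+\sqrt{2\kappa/\pi}+O(\kappa)\big),&2\sigma_1^2&=1+2\sqrt{2\kappa/\pi}+O(\kappa),\\ \epsilon_\kappa&=\sqrt{\pi\kappa/2}\,\big(1+\sqrt{\pi\kappa/8}+O(\kappa)\big),&2\sigma_2^2&=1+2\sqrt{\pi\kappa/8}+O(\kappa).\end{aligned}\tag{15}$$

The lemma is proved in Appendix III. We set $\sigma_1^2(0)=\sigma_2^2(0)=1/2$.

*Theorem 3:* Let $m\to\infty$.

1. If $r\to\infty$ and $\kappa\to\kappa_0\in[0,1)$, then
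$$\sqrt r\,\log\frac{\mathcal E}{\rho_\kappa\sqrt n}\ \Rightarrow\ N(0,\sigma_1^2(\kappa_0)).\tag{16}$$
Moreover, $\sigma_2^2(\kappa_0)>0$, and for every real $x$,
$$pro\big(1-\exp(-\epsilon_\kappa e^{x/\sqrt r})\big)\to\Phi(x/\sigma_2(\kappa_0)).\tag{17}$$

2. If $r$ is fixed and $c\sim\sqrt{2m/\pi}$, then for every $x>0$, both $P(\mathcal E\le x)$ and $pro(1-e^{-x/c})$ tend to $P(\chi_r\le x)$.

See Appendix IV for the proof. Statement (17) adapts the Gaussian profile of [5] to a random support size, and we follow their use of the Steiner formula.

*Lemma 2:* As $\kappa\to1$, $\sigma_1(\kappa)/\sigma_2(\kappa)\to0$.

This is proved in Appendix V. Let $d(\kappa)$ be the supremum distance between the distribution functions of $N(0,\sigma_1^2(\kappa))$ and $N(0,\sigma_2^2(\kappa))$. Put

$$c_{n,m}=\sqrt n\,\rho_\kappa/\epsilon_\kappa .$$

*Theorem 4:* Let $m\to\infty$, $1\le n<m$, and $\kappa\to\kappa_0\in[0,1)$.

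1. Both $\Delta_{n,m}(c_{n,m})$ and $\inf_{c>0}\Delta_{n,m}(c)$ converge to $d(\kappa_0)$.

2. We have $d(0)=0$. The zeros of $d$ in $(0,1)$ form a finite nonempty set, and $d(\kappa_0)\to1/2$ as $\kappa_0\to1$.

3. Suppose that $\kappa_0=0$. Then $c_{n,m}\sim\sqrt{2m/\pi}$. Furthermore, $\Delta_{n,m}(\sqrt{2m/\pi})\to0$ if and only if $m-n=o(\sqrt m)$.

The proof is in Appendix VI.

*Remark 3:* Suppose that $r\to\infty$ and $r=o(m)$. Theorem 3 shows that $\Delta_{n,m}(c)\to1$ for any choice $c\ge\sqrt m$. Formula (2) therefore holds in this regime, but not with a ratio supplied by its original derivation.

## V. Examples

These examples use the dimensions $n=7$, $m=9$ of [1]. They evaluate the formulas above and are not used in any proof.

*Example 1:* For $w=1$, the probability (8) is $(2\pi e)^{-1/2}\approx0.242$. Thus about one draw of $g$ in four produces an exact sample of $s_1$, whatever the source vector without zero entries.

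*Example 2:* The ratio fitted in [1] is $0.055/0.023\approx2.39$, and $\sqrt{2m/\pi}\approx2.39$. Agreement to three digits is partly accidental, since $m$ is small and [1] uses uniform entries. For comparison, $c_{7,9}\approx2.3$, while $\sqrt m=3$.

*Example 3:* At $\kappa=2/9$, an approximate evaluation gives

$$\rho_\kappa\approx0.73,\qquad \epsilon_\kappa\approx0.84,\qquad \sigma_1\approx0.92,\qquad \sigma_2\approx0.94 .$$

Hence $d(2/9)\approx0.004$. These values suggest that the ratio used in [1] is not an exact one, but that its limiting discrepancy is too small to be seen in 3000 trials.

## VI. Concluding Remarks

Under Gaussian mixing, the 1-norm solution has an exact description by soft thresholding in every dimension. The Laplacian error curve and the sparse recoverability curve merge when $n/m\to1$. For limiting ratios in $(0,1)$, their widths differ except at finitely many ratios.

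We have not determined how many exceptional ratios there are. We have also not treated sequences with $n/m\to0$, or mixing matrices that are not rotation invariant.

## Appendix I
## Proof of Theorem 1

Let $\mathcal K$ be the cone generated by the ball with center $g$ and radius $\sqrt w$. The feasible set of (7) is $s^*+\mathcal K$. If $\|g\|_2^2<w$, then $\mathcal K=R^m$. Conditionally on any larger value of $\|g\|_2^2$, it is a uniformly rotated circular cone with $\sin^2\omega=w/\|g\|_2^2$.

Put $\pi_k=Ev_k(\mathcal K)$. Let $\mathcal L$ be a uniformly random subspace whose dimension equals $k$ with probability $\pi_k$.

*Step 1: Intersection probabilities.* For every compact convex set $S$,

$$P(\mathcal K\cap S\neq\emptyset)=P(\mathcal L\cap S\ne\emptyset).\tag{18}$$

This is trivial if $S$ is empty or contains $0$. Otherwise, $S$ generates a closed convex cone $C$ that is not a subspace, and a cone meets $S$ exactly when it meets $C\setminus\{0\}$. The right side of (5) is linear in the intrinsic volumes of $C'$. These have the same expectations for $\mathcal K$ and $\mathcal L$, which proves (18).

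*Step 2: Minimizers.* Let $\phi:R^m\to[0,\infty)$ be convex. For a closed convex cone $C$ and $t\ge0$, define

$$V_t(C)=\min_{s\in s^*+C}\big(\|s\|_1+t\phi(s)\big).$$

Applying (18) to translated sublevel sets shows that $V_t(\mathcal K)$ and $V_t(\mathcal L)$ have the same law for each $t$.

Let $M(C)$ be the set of minimizers for $t=0$, and let $s^{(t)}$ be a minimizer for $t>0$. Then

$$0\le\phi(s^{(t)})\le\frac{V_t(C)-V_0(C)}t\le\min_{M(C)}\phi .$$

As $t\downarrow0$, the points $s^{(t)}$ stay bounded and their limit points lie in $M(C)$. The quotient therefore tends to $\min_{M(C)}\phi$. Since $M(C)\subseteq\{s:\|s\|_1\le\|s^*\|_1\}$, bounded convergence gives

$$E\min_{M(\mathcal K)}\phi=E\min_{M(\mathcal L)}\phi.\tag{19}$$

By Section II, $M(\mathcal L)$ is almost surely a single point. Apply (19) to the two functions $(\|s^*\|_1\pm s_i)_+$ and add. This shows that the range of the $i$th coordinate on $M(\mathcal K)$ has expected length zero. Hence $M(\mathcal K)=\{\hat s\}$ almost surely.

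Now take $\phi(s)=e^{\langle\xi,s\rangle}$ in (19). The two minimizers are bounded and have the same moment generating function, so they have the same law.

*Step 3: Conditioning.* By (4), the minimizer over $s^*+\mathcal L$ has exactly $m-\dim\mathcal L$ nonzero entries. This also holds in dimensions $0$ and $m$. Conditioning on $n$ nonzero entries is therefore conditioning on $\dim\mathcal L=r$, and then $\mathcal L$ has the law of $\ker A$. This proves part 2 and shows that $P(\|\hat s\|_0=n)=\pi_r$.

Integrating (6) against the $\chi^2_m$ density gives

$$\pi_r=\frac{w^{(r-1)/2}}{2^{m/2+1}\Gamma(\frac{r+1}2)\Gamma(\frac{n+1}2)}\int_w^\infty(x-w)^{(n-1)/2}e^{-x/2}\,dx,$$

which equals (8).

*Step 4: Thresholding.* On the event in question, $\hat s\ne0$ and $\hat s\ne s^*$. Write $\hat s-s^*=\rho(g-\psi)$ with $\rho>0$ and $\|\psi\|_2^2\le w$.

Optimality means that some $f\in\partial\|\hat s\|_1$ is nonnegative on $\mathcal K$ and orthogonal to $\hat s-s^*$. Thus

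$$\langle f,g\rangle\ge\sqrt w\,\|f\|_2\ge\langle f,\psi\rangle=\langle f,g\rangle .$$

Since $f\ne0$, we obtain $\psi=\theta f$ with $\theta=\sqrt w/\|f\|_2$. Consequently $s^*+\rho g=\hat s+\rho\theta f$, which gives the thresholding formula and (9).

Conversely, any positive solution of (9) satisfies these optimality conditions with $f=\psi/\theta$, so it produces $\hat s$. That solution is determined by

$$\|\hat s-s^*\|_2^2=\rho^2(\|g\|_2^2-w),\qquad \psi=g-(\hat s-s^*)/\rho,\qquad\theta=\|\psi\|_\infty.\qquad\square$$

## Appendix II
## Proof of Theorem 2

Let $B\in R^{m\times r}$ be standard Gaussian, with rows $B_i^T$. Its range has the law of $\ker A$. We may therefore take $s_1=s^*+B\hat z$, where $\hat z$ minimizes $\|s^*+Bz\|_1$.

In the polar decomposition $B=O(B^TB)^{1/2}$, the two factors are independent. We have $s_1-s^*=Oy$, where $y$ depends only on $O$ and $s^*$, and $\|\hat z\|_2^2=y^T(B^TB)^{-1}y$. For fixed $y\neq0$, the ratio $\|y\|_2^2/y^T(B^TB)^{-1}y$ has law $\chi^2_{m-r+1}$ [18, Sec. 3.2]. Hence $\|\hat z\|_2$ has the law of $\mathcal E/\chi_{n+1}$.

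By (4), $\hat z=-B_I^{-1}s_I^*$ for exactly one set $I$ of $r$ rows. Such a point $z$ is optimal precisely when

$$S(z):=\sum_{i\notin I}B_i\operatorname{sign}(s_i^*+B_i^Tz)\in-B_I^T[-1,1]^r .$$

Changing variables from $s_I^*$ to $z$, as in [7], shows that $\hat z$ has density

$$\binom mr E\Big[|\det B_I|\prod_{i\in I}p(B_i^Tz)\;1\{S(z)\in-B_I^T[-1,1]^r\}\Big].\tag{20}$$

This density is rotation invariant, so take $z=\rho e_1$ and write $B_I=[\gamma,B']$.

Let $F$ be the distribution function of $p$. The first coordinate of $S(z)$ has density $k^{*n}$, where $k(x)=2\varphi(x)F(\rho x)$. The other coordinates are independent of it and have the $N(0,nI_{r-1})$ density $\varphi_n$. Given $B_I$, the event in (20) therefore has probability

$$|\det B_I|\int_{[-1,1]^r}k^{*n}(-\langle\gamma,f\rangle)\,\varphi_n(B'^Tf)\,df .$$

Put $M=n+\|f\|_2^2$. Weighting by $\varphi_n(B'^Tf)$ contributes the mass $(2\pi M)^{-(r-1)/2}$. It leaves the columns of $B'$ independent and Gaussian, with covariance $C=I-ff^T/M$. Under this law,

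$$E\det[\gamma,B']^2=(r-1)!\,\det C\;\gamma^TC^{-1}\gamma=(r-1)!\,\frac{n\|\gamma\|_2^2+\langle\gamma,f\rangle^2}{M}.$$

To pass to the density of $\log\|\hat z\|_2$, multiply by $2\pi^{r/2}\rho^r/\Gamma(r/2)$. The duplication formula gives

$$\frac{2\pi^{r/2}(r-1)!}{\Gamma(r/2)(2\pi)^{(r-1)/2}}\,M^{-(r+1)/2}=2\int_0^\infty\theta^re^{-\theta^2M/2}\,d\theta .$$

The required density is thus

$$2\binom mr\iiint\big(n\|\gamma\|_2^2+\langle\gamma,f\rangle^2\big)\,k^{*n}(-\langle\gamma,f\rangle)\,e^{-\theta^2M/2}\prod_{i=1}^r\rho\theta\,p(\rho\gamma_i)\varphi(\gamma_i)\;d\gamma\,df\,d\theta.\tag{21}$$

We compare this with the scalar variables of Section III. On $H$, we have $\zeta=-uY$, and the pair $(-u,Y/\theta)$ has subprobability density

$$\rho\theta\,p(\rho\gamma)\varphi(\gamma)\,e^{-\theta\gamma f-\theta^2f^2/2},\qquad|f|\le1 .$$

On $H^c$, the variable $\zeta/\theta$ has subprobability density

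$$2\varphi(x+\theta)F(\rho x)=k(x)e^{-\theta x-\theta^2/2}.\tag{22}$$

Multiply $r$ densities of the first kind by the $n$-fold convolution of (22) at $-\langle\gamma,f\rangle$. The factors $e^{\pm\theta\langle\gamma,f\rangle}$ cancel, leaving the integrand of (21) without its first factor. Normalizing by $a^r(1-a)^n$ and putting $T=\theta\langle\gamma,f\rangle$ gives (10). $\square$

## Appendix III
## Proof of Lemma 1

*Existence and analyticity.* Let $p_Y$ be the density of $Y$. Gaussian integration by parts gives $E(G[Y]_\theta)=a$, so $E\zeta=a-b$. Differentiation and integration by parts also give

$$\begin{aligned}\rho\,\partial_\rho a&=-E[uG;H]=U-W,&\rho\,\partial_\rho b&=-2W,\\ \theta\,\partial_\theta a&=2\theta p_Y(\theta)=a-E[YG;H]=a-b+D+W,&\theta\,\partial_\theta b&=2D.\end{aligned}\tag{23}$$

For each $\rho$, the function $b$ increases in $\theta$ from $0$ to $EY^2>1$. Thus $b=\kappa$ defines a curve $\theta(\rho)$.

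As $\rho\to0$ along this curve, $\theta$ stays bounded and $a\le\rho\theta\to0$. As $\rho\to\infty$, $\theta$ has a finite positive limit, at which $E(G[G]_\theta)>E([G]_\theta^2)=\kappa$. Hence $a-\kappa$ changes sign. At any zero, (23) gives $da/d\log\rho=U+W^2/D>0$, so the zero is unique and nondegenerate.

Next, $J''=2P(|G|<\vartheta)<2$, so $EX$ is strictly concave and $\vartheta_\alpha>0$ is unique. We have $K'(\alpha)=J(\vartheta_\alpha)>0$, $K(0+)=0$, and $K(1-)=1$. This gives a unique solution of (13).

All the moments involved are analytic in their positive parameters. The implicit function theorem now gives analyticity in $\kappa$.

For later use, note that at the solution of (11) we have $E(G-[Y]_\theta)^2=1-\kappa$, and $G-[Y]_\theta=-u$ on $H$. Therefore

$$U\le1-\kappa,\qquad \operatorname{Cov}(1_H,\zeta)=-W,\qquad E\zeta^2=E[u^2Y^2;H]+\theta^2(1-\kappa-U).\tag{24}$$

*The first line of (15).* From $\theta^2(1-\kappa)\le b\le\theta^2$, both $\theta^2$ and $D$ equal $\kappa(1+O(\kappa))$. The density $p_Y$ is symmetric and unimodal, and

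$$p_Y(y)=\varphi(y)\,E\big[e^{-u^2/2}\cosh(uy)\big].\tag{25}$$

Hence $e^{-y^2/2}p_Y(0)\le p_Y(y)\le p_Y(0)$. The equation $a=\kappa$ now yields

$$\rho\,Ee^{-\rho|G|}=2p_Y(0)=\sqrt\kappa\,(1+O(\kappa)).$$

The left side is increasing in $\rho$ and equals $\rho(1-\rho\sqrt{2/\pi}+O(\rho^2))$. This gives the expansion of $\rho_\kappa$. Also $D+W=2\theta p_Y(\theta)=\kappa(1+O(\kappa))$, so $W=O(\kappa^2)$.

Given $H$, we have $|u+G|\le\theta$, and $G$ has density proportional to

$$\varphi(x)\int_{-\theta}^\theta e^{-\rho|y-x|}\,dy.\tag{26}$$

It follows that $E(|u|\mid H)=\sqrt{2/\pi}+O(\sqrt\kappa)$. Differentiating the density of $u$ in $\rho$ gives

$$U-W=\rho\,\partial_\rho a=E[1-\rho|u|;H]=\kappa\big(1-\sqrt{2\kappa/\pi}+O(\kappa)\big).$$

By (24), the variance in (12) is $2\kappa^3(1+O(\kappa))$. The expansion of $\sigma_1^2$ follows.

*The second line of (15).* The equation $2\vartheta_\alpha=\alpha J'(\vartheta_\alpha)$ gives $\vartheta_\alpha=\alpha\sqrt{2/\pi}\,(1+O(\alpha^2))$. Up to factors $1+O(\kappa)$, we obtain

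$$\kappa=2\alpha^2/\pi,\qquad\alpha J(\vartheta_\alpha)=2\kappa,\qquad\operatorname{Var}X(\vartheta_\alpha)=4\kappa .$$

Thus $2\sigma_2^2=\big((e^\epsilon-1)/\epsilon\big)^2(1+O(\kappa))$. Substituting $\epsilon=-\log(1-\alpha)$ completes the proof. $\square$

## Appendix IV
## Proof of Theorem 3

*Proof of (16).* Fix real $x,y$, and evaluate the scalar variables at

$$\rho=\rho_\kappa e^{x/\sqrt r},\qquad\theta=\theta_\kappa e^{y/\sqrt r}.$$

Locally uniformly in $(x,y)$, we have $a/\kappa\to1$ and $b/\kappa\to1$. The ratios $U/\kappa,W/\kappa,D/\kappa$ tend to constants $\bar U,\bar W,\bar D$. The covariance matrix of $(1_H,\zeta)$, divided by $\kappa$, tends to a nonsingular matrix $\Sigma$.

For $\kappa_0>0$, these statements follow by continuity, and $\Sigma$ is nonsingular because $\zeta$ is not constant on $H^c$. For $\kappa_0=0$, they follow from $\rho\sim\theta\sim\sqrt\kappa$, (22), and (26), with $\bar U=\bar D=1$, $\bar W=0$, and $\Sigma=I$. In both cases, $u$ and $\zeta/\theta$ have bounded conditional moments of each order given $H$.

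By (23),

$$\frac{ma-r}{\sqrt r}\to\ell_1=(\bar U-\bar W)x+(\bar D+\bar W)y,$$

$$\frac{mE\zeta}{\sqrt r}\to\ell_2=(\bar U+\bar W)x+(\bar W-\bar D)y.$$

The map $(x,y)\mapsto(\ell_1,\ell_2)$ has absolute determinant $\mathcal J=2(\bar D\bar U+\bar W^2)>0$. We now examine the three factors in (10).

First, the binomial local limit theorem shows that $\sqrt r\binom mra^r(1-a)^n$ tends to the $N(0,\Sigma_{11})$ density at $\ell_1$.

Second, the law of large numbers gives

$$2r^{-2}\Big(n\theta^2\sum u_i^2+T^2\Big)\to\mathcal J\quad\text{in probability.}$$

Third, the normalized densities (22) converge in $L^1$ and have a common Gaussian envelope. Their third absolute moments and $L^2$ norms are therefore bounded. The moduli of their characteristic functions are uniformly below one outside any neighborhood of zero. The Fourier proof of the local limit theorem [19, Sec. XV.5] thus applies uniformly: $\sqrt r\,q^{*n}$ is bounded and is uniformly approximated by $\sqrt r$ times the normal density with the same mean and variance.

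Let $\mu_1,\tau_1^2$ and $\mu_0,\tau_0^2$ be the conditional means and variances of $\zeta$ on $H$ and $H^c$. Since $\operatorname{Cov}(1_H,\zeta)=a(1-a)(\mu_1-\mu_0)$, we have

$$\frac{r\mu_1+n\mu_0}{\sqrt r}\to\ell_2-\frac{\Sigma_{12}}{\Sigma_{11}}\ell_1,\qquad\frac{r\tau_1^2+n\tau_0^2}r\to\Sigma_{22}-\frac{\Sigma_{12}^2}{\Sigma_{11}}.$$

Also, $(T-r\mu_1)/\sqrt r$ is asymptotically normal, with variance zero if $\kappa_0=0$. Hence $\sqrt r\,Eq^{*n}(-T)$ tends to the conditional density at $\ell_2$ of the second coordinate of $N(0,\Sigma)$, given that the first equals $\ell_1$.

Let $h_m$ be the density of $Z_m=\sqrt r\log(\mathcal E/(\rho_\kappa\chi_{n+1}))$, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. The integrand in (10) is nonnegative. Fatou's lemma and the three limits above give

$$\liminf h_m(x)\ge h(x):=\int_R\mathcal J\,\varphi_\Sigma(\ell_1,\ell_2)\,dy .$$

Because $\mathcal J$ is the Jacobian, $h$ is a probability density. It is the density of

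$$\frac{(\bar D-\bar W)G_1+(\bar D+\bar W)G_2}{\mathcal J},\qquad(G_1,G_2)\sim N(0,\Sigma).$$

Dominated convergence gives $\int(h-h_m)_+\to0$, and hence $h_m\to h$ in $L^1$. So $Z_m$ is asymptotically normal, with variance equal to the limit of the first term of (12).

Finally, $\sqrt r\log(\chi_{n+1}/\sqrt n)$ is independent of $\mathcal E$. It tends to a centered normal variable with variance $\kappa_0/(2(1-\kappa_0))$. Dividing characteristic functions proves (16).

*Proof of (17).* Let $s^*$ be the sparse source in (1), with $\alpha$ as in (17). Let $\mathcal D$ be the descent cone of the 1-norm at $s^*$, so that recovery means $\mathcal D\cap\ker A=\{0\}$. Given $s^*$, draw $V$ from the intrinsic volumes of $\mathcal D^\circ$.

For $s^*\neq0$, let $p_k$ be the probability that a uniform $k$-dimensional subspace meets $\mathcal D$ nontrivially. By (5), $(p_k+p_{k+1})/2=P(V\le k\mid s^*)$. Since $p_k$ is nondecreasing, and the case $s^*=0$ is trivial,

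$$P(V\ge r+1)\le pro(\alpha)\le P(V\ge r).\tag{27}$$

The cone $\mathcal D^\circ$ is generated by $\partial\|s^*\|_1$. By the Steiner formula, $\chi_V^2$ therefore has the law of

$$\max_{\vartheta\ge0}\sum_{i=1}^mX_i(\vartheta),$$

where the $X_i$ are independent copies of $X$. The sum has second derivative at most $-2\|s^*\|_0$. Its derivative at $\vartheta_\alpha$ has mean zero and variance $O(m)$. Since $\alpha$ stays away from one, the maximum exceeds the value at $\vartheta_\alpha$ by $O_P(1)$.

Lyapunov's theorem and $K'(\alpha)=J(\vartheta_\alpha)$ now give

$$\frac{\chi_V^2-r}{\sqrt r}\Rightarrow N(\bar Jx,\bar v),\qquad\bar J=\lim\frac{J(\vartheta_\alpha)\epsilon e^{-\epsilon}}\kappa,\quad\bar v=\lim\frac{\operatorname{Var}X(\vartheta_\alpha)}\kappa.$$

In particular, $\chi_V^2/r\to1$, and thus $V/r\to1$, in probability. Moreover,

$$E\big[e^{it\chi_V^2/\sqrt r}\mid V\big]=\exp\big(itV/\sqrt r-t^2V/r+O(V/r^{3/2})\big).$$

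It follows that $(V-r)/\sqrt r\Rightarrow N(\bar Jx,\bar v-2)$.

It remains to check that $\bar v>2$. For $\kappa_0=0$, we have $\bar v=4$. For a fixed $\kappa\in(0,1)$, repeat the argument with exactly $\lfloor\alpha m\rfloor$ zeros, where $K(\alpha)=\kappa$. This replaces $\operatorname{Var}X$ by $\operatorname{Var}X-\alpha(1-\alpha)J^2$. A limit of characteristic functions has modulus at most one, so the resulting variance is nonnegative. Therefore

$$\operatorname{Var}X-2\kappa\ge\alpha(1-\alpha)J^2,\qquad\sigma_2^2(\kappa)\ge\frac{\kappa\alpha}{(1-\alpha)\epsilon_\kappa^2}>0.\tag{28}$$

Now (27) gives (17).

*Fixed $r$.* Use the matrix $B$ of Appendix II. The theorem in [8] states that $2p(0)(B^TB)^{1/2}\hat z\Rightarrow N(0,I_r)$ if $\max_iB_i^T(B^TB)^{-1}B_i\to0$ and the errors are independent and identically distributed, with median zero and a continuous positive density near zero. These conditions hold here, and $2p(0)=1$. Hence $\mathcal E=\|B\hat z\|_2\Rightarrow\chi_r$.

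A sign vector $t$ is recovered exactly when

$$\Big\langle\sum_it_iB_i,z\Big\rangle<\sum_{i:\,t_i=0}|\langle B_i,z\rangle|\quad\text{for all unit vectors }z.\tag{29}$$

For $\alpha=1-e^{-x/c}$, the number of zeros is $(1+o_P(1))\,x\sqrt{\pi m/2}$. By the uniform law of large numbers, the right side of (29) divided by $\sqrt m$ tends to $x$ uniformly in $z$. Also, $m^{-1/2}\sum t_iB_i\Rightarrow N(0,I_r)$. The probability of (29) therefore tends to $P(\chi_r\le x)$. $\square$

## Appendix V
## Proof of Lemma 2

Put $\delta=1-\kappa\to0$ and $\Lambda=\log(1/\delta)$. Equation (13) reads

$$\delta=(1-\alpha)(1+\vartheta_\alpha^2)+\alpha E(|G|-\vartheta_\alpha)_+^2 .$$

The second term forces $\vartheta_\alpha^2$ to be at least a constant multiple of $\Lambda$. The first then gives $1-\alpha=O(\delta/\Lambda)$. Since $x\log^2(1/x)$ increases near zero, $(1-\alpha)\epsilon_\kappa^2=O(\delta\Lambda)$. By (28),

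$$\sigma_2^{-2}=O(\delta\Lambda).\tag{30}$$

We next estimate $\sigma_1^2$. Once $P(H)\ge1/2$, we have $E[s^2;H]\ge1/64$. Thus $U\le\delta$ implies $\rho^{-2}=O(\delta)$. The inequalities

$$\tfrac12P(|G|>\theta)\le\delta\le P(|G|>\theta/2)+e^{-\rho\theta/2}$$

show that $\theta^2$ has order $\Lambda$.

For $|y|\le\rho/2$, (25) and $E\cosh(uy)=(1-y^2/\rho^2)^{-1}$ give

$$p_Y(y)=\varphi(y)\big(1+O(\delta(1+y^2))\big).$$

Both $Y$ and $G$ exceed $\rho/2$ in absolute value with probability $o(\delta^2)$. Hence

$$\delta=2(1-\Phi(\theta))(1+O(\delta\Lambda)),\qquad p_Y(\theta)=\varphi(\theta)(1+O(\delta\Lambda)).$$

Put $\nu=\theta^{-2}$. Use $D=\theta^2\delta$, $D+W=2\theta p_Y(\theta)$, and the expansion

$$\frac{\varphi(\theta)}{1-\Phi(\theta)}=\theta\big(1+\nu-2\nu^2+10\nu^3+O(\nu^4)\big).$$

They yield

$$W/\delta=1-2\nu+10\nu^2+O(\nu^3),\qquad W/D=\nu+O(\nu^2).$$

By Hölder's inequality, $U-W=E[uG;H^c]=O(\delta^{5/4})$. By the Cauchy–Schwarz inequality, both $U$ and $E[u^2Y^2;H]$ equal $Eu^2+O(\delta^{3/2})$. Consequently, (24) gives $E\zeta^2=\delta(3-12\nu+O(\nu^2))$.

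The variance in (12) is therefore

$$(D-W)^2\kappa\delta-2(D^2-W^2)W+(D+W)^2E\zeta^2=2D^2\delta\big(1-2\nu+O(\nu^2)\big).$$

The denominator is $4D^2\delta^2(1-2\nu+O(\nu^2))$. After subtracting $\kappa/(2\delta)$, we obtain $\sigma_1^2=O(1/(\delta\Lambda^2))$. With (30), this gives $\sigma_1^2/\sigma_2^2=O(1/\Lambda)\to0$. $\square$

## Appendix VI
## Proof of Theorem 4

Condition (29) is preserved when an entry of $t$ is replaced by zero, so $pro$ is nondecreasing. By passing to subsequences, we may assume that $r$ is constant or tends to infinity.

If $r$ is constant, then $c_{n,m}\sim\sqrt{2m/\pi}$ by (15). The convergence in part 2 of Theorem 3 is uniform by monotonicity. This proves parts 1 and 3 in this case.

Suppose that $r\to\infty$. Let $F_m$ be the distribution function of the left side of (16), and let $\tilde F_m(x)$ be the left side of (17). Then

$$\Delta_{n,m}(c)=\sup_x|F_m(x+\tau)-\tilde F_m(x)|,\qquad\tau=\sqrt r\log(c/c_{n,m}).$$

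The functions $\tilde F_m$ converge uniformly to a Lipschitz distribution function, and $F_m$ converges in the Lévy metric. Hence, uniformly in $c$,

$$\Delta_{n,m}(c)=\Psi(\tau)+o(1),\tag{31}$$

where $\Psi(\tau)$ is the supremum distance between the distribution functions of $N(-\tau,\sigma_1^2(\kappa_0))$ and $N(0,\sigma_2^2(\kappa_0))$.

At $\tau=0$, the difference of these two functions has supremum $d(\kappa_0)$ and infimum $-d(\kappa_0)$, by symmetry. A shift moves the difference in one direction everywhere. Thus $\Psi(\tau)\ge\Psi(0)=d(\kappa_0)$, which proves part 1.

We have $d(0)=0$ by definition. The analytic function $\sigma_1^2-\sigma_2^2$ is positive for small $\kappa>0$ by (15), since $2/\pi>\pi/8$. It is negative near $1$ by Lemma 2. It therefore has at least one and at most finitely many zeros in $(0,1)$, and these are the zeros of $d$. Lemma 2 also gives $d(\kappa)\to1/2$ as $\kappa\to1$. This proves part 2.

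Finally, let $\kappa_0=0$. By (15),

$$\log\frac{c_{n,m}}{\sqrt{2m/\pi}}=\Big(\sqrt{2/\pi}-\sqrt{\pi/8}\Big)\sqrt\kappa+O(\kappa).$$

For $c=\sqrt{2m/\pi}$, the shift $\tau$ in (31) is thus asymptotic to a nonzero constant times $r/\sqrt m$. The two limiting variances are equal, so $\Psi(\tau)\to0$ exactly when $\tau\to0$. This proves part 3. $\square$
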